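# A short proof of asymptotic dominance for truncated linear estimators of a bounded normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le d\sqrt p$, where $d>0$ is fixed, and let the loss be squared error. Kortbi and Marchand obtained the limiting gain in risk, as $p\to\infty$, of each truncated linear estimator over the maximum likelihood estimator, and determined when this gain is nonnegative throughout the parameter space. We give a short proof of these results from the triangle inequality and the variance of $\|X\|^2$. The proof also shows that the limits are uniform in $\theta$, removes the restrictions under which the limiting relative gain was known to be monotone in $\|\theta\|$, and gives an explicit dimension beyond which the truncated linear minimax estimator dominates.

*AMS 2020 subject classifications.* 62C20, 62F10, 62F30, 62H12.

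*Keywords and phrases:* Bounded normal mean, dominance, truncated linear estimators, maximum likelihood, asymptotic risk.

## 1 Introduction

Suppose that $X\sim N_p(\theta,I_p)$ is observed and that $\theta$ is known to lie in the ball $\Theta(m)=\{\theta:\|\theta\|\le m\}$. An estimator $\delta$ has risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Projecting $aX$ onto the ball gives the truncated linear estimators
$$\delta_a(x)=(a\|x\|\wedge m)\frac{x}{\|x\|},\qquad 0\le a\le 1,$$
with $\delta_a(0)=0$. The choice $a=1$ is the maximum likelihood estimator $\delta_{\rm mle}$, and $a=m^2/(m^2+p)$ is the truncated linear minimax estimator $\delta_{\rm tlx}$.

Improvements on $\delta_{\rm mle}$ were studied by Marchand and Perron [7] and by Fourdrinier and Marchand [5]. Kortbi and Marchand [6] measured the improvement achieved by $\delta_a$ in high dimensions. To state their result, write
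$$m=d\sqrt p,\qquad \|\theta\|=c\sqrt p,\qquad b_c=\frac{d}{\sqrt{1+c^2}},\qquad \tau=b_d=\frac{d}{\sqrt{1+d^2}},$$
where $0\le c\le d$. Then $\delta_{\rm tlx}=\delta_{\tau^2}$. Put $\Delta_a(\theta)=R(\theta,\delta_{\rm mle})-R(\theta,\delta_a)$. The following collects Theorems 3.4 and 3.5 and Corollary 3.1 of [6].

**Theorem 1.1** (Kortbi and Marchand). *Fix $d>0$ and $a\in[0,1)$, and let $p\to\infty$ with $c\in[0,d]$ fixed.*

**(a)** *The quantity $\Delta_a(\theta)/(d^2p)$ converges to*
$$\begin{cases}(1-a)\,\dfrac{c^2+1}{d^2}\Big(a-\dfrac{c^2-1}{c^2+1}\Big)&\text{if } b_c>1,\\[2mm] \Big(1-\dfrac a{b_c}\Big)_+\Big(1+\dfrac a{b_c}-\dfrac{2c^2}{d\sqrt{c^2+1}}\Big)&\text{if } b_c\le 1.\end{cases}$$

**(b)** *The relative gain $\Delta_a(\theta)/R(\theta,\delta_{\rm mle})$ converges to*
$$h(a,d,c)=\begin{cases}(1-a)(c^2+1)\Big(a-\dfrac{c^2-1}{c^2+1}\Big)&\text{if } b_c>1,\\[2mm] 1-\dfrac{a^2+(1-a)^2c^2}{c^2+d^2-2c^2d/\sqrt{c^2+1}}&\text{if } a<b_c\le1,\\[2mm] 0&\text{if } b_c\le a.\end{cases}$$

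**(c)** *If $d^2\ge(\sqrt5-1)/2$ or $a\le d/(d+1)$, then $h(a,d,\cdot)$ is nonincreasing on $[0,d]$.*

**(d)** *The limit in (a) is nonnegative for all $c\in[0,d]$ if and only if $a\ge2\tau^2-\tau$. It is positive for all $c\in[0,d]$ if and only if $2\tau^2-\tau<a<\tau$, which holds for $\delta_{\rm tlx}$. It vanishes identically if $d\le a$.*

The proof in [6], the only one we know of, starts from the conditional risk decomposition of [7]. This brings in the Bayes estimator for a uniform prior on a sphere, and with it a ratio of modified Bessel functions, whose limit is taken from [8]. Part (c) is proved there by calculus in separate cases. Stein's identity and a sign change argument reduce dominance in a given dimension to the boundary of the ball.

We use none of these tools. At each $\theta$, the estimator $\delta_a$ is within distance 2, in root mean square, of a nonrandom multiple of $X$, and the risk of such a multiple is a quadratic in the multiplier. All of Theorem 1.1 can be read off from this quadratic. In addition, (a) and (b) hold uniformly in $\theta$, and (c) holds for all $d>0$ and $a\in[0,1)$.

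The underlying idea is classical. That $\|X\|^2$ stays close to $p+\|\theta\|^2$, so that shrinkage in high dimensions is nearly linear, goes back to Stein [10]; see Beran [1] and Brown and Zhao [2]. Casella and Hwang [3] derived limiting risk ratios for James–Stein estimators. For least squares under convex constraints, Chatterjee [4] proved concentration of the estimation error, and Shang [9] compares the estimator in mean square with a surrogate whose regularization is deterministic. Lemma 2.1 below is an elementary instance of this last principle. Our contribution is the resulting proof of Theorem 1.1 and its refinements. No result from these papers is used.

Section 2 contains the linear approximation. Section 3 deduces Theorem 1.1 and a dominance result for explicit large $p$. Section 4 comments on the scope of the argument.

## 2 A linear approximation to the risk

For a constant $s$, adding variance and squared bias gives $R(\theta,sX)=p\,Q_c(s)$, where
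$$Q_c(s)=s^2+(1-s)^2c^2=v_c+(1+c^2)(s-v_c)^2,\qquad v_c=\frac{c^2}{1+c^2}.\tag{2.1}$$

**Lemma 2.1.** *For all $p\ge1$, $d>0$, $a\in[0,1]$ and $\theta\in\Theta(m)$,*
$$\Big|\sqrt{R(\theta,\delta_a)}-\sqrt{p\,Q_c(a\wedge b_c)}\Big|\le2 .$$

**Proof.** Put $\rho=\sqrt{p+\|\theta\|^2}$ and $s=a\wedge(m/\rho)=a\wedge b_c$. The functions $r\mapsto ar\wedge m$ and $r\mapsto sr$ agree at $r=\rho$, and both have slopes in $[0,1]$. They therefore differ by at most $|r-\rho|$ at every $r\ge0$. Taking $r=\|X\|$, we get
$$\|\delta_a(X)-sX\|\le\big|\|X\|-\rho\big|\le\frac{\big|\|X\|^2-\rho^2\big|}{\rho}.$$
Now $\|X\|^2$ has mean $\rho^2$ and variance $2p+4\|\theta\|^2\le4\rho^2$. Hence $E_\theta\|\delta_a(X)-sX\|^2\le4$, and the triangle inequality in $L^2$ gives the result. $\square$

## 3 Risk comparisons

Throughout this section, $d>0$ and $a\in[0,1)$ are fixed. Since $v_c$ increases and $b_c$ decreases with $c$, we have
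$$v_c\le\tau^2<\tau\le1\wedge b_c\qquad(0\le c\le d).\tag{3.1}$$
In particular, $Q_c(1\wedge b_c)\ge(1\wedge b_c)^2\ge\tau^2$.

### 3.1 Limiting gains in risk

**Theorem 3.1.** *Parts (a) and (b) of Theorem 1.1 hold, uniformly in $c\in[0,d]$, and*
$$h(a,d,c)=1-\frac{Q_c(a\wedge b_c)}{Q_c(1\wedge b_c)}.\tag{3.2}$$

**Proof.** Put $s=a\wedge b_c$ and $u=1\wedge b_c$. Since $Q_c\le1+d^2$ on $[0,1]$, Lemma 2.1 shows that
$$R(\theta,\delta_a)/p\to Q_c(s),\qquad R(\theta,\delta_{\rm mle})/p\to Q_c(u),$$
uniformly in $c$. As $Q_c(u)\ge\tau^2$, the relative gain converges uniformly to the right side of (3.2). By (2.1), $\Delta_a(\theta)/p$ converges uniformly to
$$Q_c(u)-Q_c(s)=(1+c^2)(u-s)(u+s-2v_c).\tag{3.3}$$

It remains to substitute. The pair $(s,u)$ equals $(a,1)$ if $b_c>1$, equals $(a,b_c)$ if $a<b_c\le1$, and equals $(b_c,b_c)$ if $b_c\le a$. With $(1+c^2)b_c^2=d^2$, formula (3.3) gives (a). With $Q_c(1)=1$ and $Q_c(b_c)=c^2+d^2-2c^2b_c$, formula (3.2) gives (b). $\square$

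The next result contains part (c), without its hypotheses.

**Theorem 3.2.** *For every $d>0$ and $a\in[0,1)$, the function $h(a,d,\cdot)$ is nonincreasing on $[0,d]$. It is strictly decreasing on $\{c\in[0,d]:a<b_c\}$.*

**Proof.** Let $0\le c<c'\le d$, and put $u=1\wedge b_c$, $u'=1\wedge b_{c'}$ and $s=a\wedge u'$. By (3.2), it suffices to show that
$$\frac{Q_c(a\wedge u)}{Q_c(u)}\le\frac{Q_c(s)}{Q_c(u')}\le\frac{Q_{c'}(s)}{Q_{c'}(u')},\tag{3.4}$$
and that the second inequality is strict when $s<u'$.

By (3.1), $v_c<u'\le u$, so $Q_c$ increases on $[u',u]$. If $a<u'$, the first two fractions have the same numerator, and the first has the larger denominator. If $a\ge u'$, the first fraction is at most 1 and the second equals 1. This proves the first inequality.

After clearing denominators, the second inequality reads
$$(c'^2-c^2)\big[(1-s)^2u'^2-s^2(1-u')^2\big]\ge0 .$$
This holds, strictly when $s<u'$, because $(1-s)u'-s(1-u')=u'-s\ge0$ and $s(1-u')\ge 0$. $\square$

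### 3.2 Dominance for large $p$

**Corollary 3.1.** *Part (d) of Theorem 1.1 holds.*

**Proof.** The limit (3.3) has the same sign as $h(a,d,c)$. By Theorem 3.2, it is therefore nonnegative, or positive, for all $c\in[0,d]$ exactly when it is so at $c=d$. There it equals
$$(1+d^2)\,(\tau-a)_+\,\big(a-(2\tau^2-\tau)\big).$$
Since $2\tau^2-\tau<\tau$, both criteria follow. The multiplier $\tau^2$ of $\delta_{\rm tlx}$ is the midpoint of the interval $(2\tau^2-\tau,\tau)$. Finally, if $d\le a$, then $b_c\le a$ for every $c$, so $s=u$ in (3.3). $\square$

This completes the proof of Theorem 1.1. Because Lemma 2.1 holds in every dimension, it also turns a positive limit into actual dominance.

**Corollary 3.2.** *Let $a\in[0,1)$ satisfy $2\tau^2-\tau<a<\tau$, and put $\eta=h(a,d,d)>0$. If $p\ge64/(\tau\eta)^2$, then $R(\theta,\delta_a)<R(\theta,\delta_{\rm mle})$ for every $\theta\in\Theta(d\sqrt p)$.*

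**Proof.** Put $q=\sqrt{Q_c(1\wedge b_c)}\ge\tau$. By (3.2) and Theorem 3.2,
$$\sqrt{Q_c(a\wedge b_c)}\le q\sqrt{1-\eta}<q(1-\eta/2).$$
Two applications of Lemma 2.1 now give
$$\sqrt{R(\theta,\delta_{\rm mle})}-\sqrt{R(\theta,\delta_a)}>\tfrac12\tau\eta\sqrt p-4\ge0.\qquad\square$$

**Example 1.** For $\delta_{\rm tlx}$ we have $a=\tau^2<b_c$, and (3.2) becomes
$$h(\tau^2,d,c)=1-\frac{c^2+d^4}{(1+d^2)^2\,Q_c(1\wedge b_c)}.$$
By Theorem 3.2, this decreases strictly from $1-(d^2\vee d^4)/(1+d^2)^2$ at $c=0$ to $(1-\tau)/2$ at $c=d$, which recovers Corollary 3.2 of [6]. Our Corollary 3.2 then shows that $\delta_{\rm tlx}$ dominates $\delta_{\rm mle}$ whenever
$$p\ge\frac{256}{\tau^2(1-\tau)^2}.$$
For $d=1$, the limiting gain runs from $75\%$ down to about $14.6\%$, and the condition is $p\ge5969$. We have not tried to optimize this threshold.

## 4 Concluding remarks

Normality entered only through the risk of $sX$ and the mean and variance of $\|X\|^2$. Suppose instead that $X=\theta+Z$, where the $Z_i$ are independent with mean 0, variance 1 and $EZ_i^4\le K$ for a fixed $K$. The risk of $sX$ and the mean of $\|X\|^2$ are unchanged, while
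$$\operatorname{Var}\|X\|^2\le2\operatorname{Var}\|Z\|^2+8\|\theta\|^2\le(2K+8)\rho^2 .$$
So Lemma 2.1 holds with $\sqrt{2K+8}$ in place of 2. The results of Section 3 carry over, with $\delta_1$ read as the constrained least squares estimator and with the dimension thresholds multiplied by $(2K+8)/4$.

The argument concerns large $p$. It does not replace the separate conditions for fixed $(m,p)$ in Sections 2 and 3.1 of [6]. Also, when $a=2\tau^2-\tau$ or $a\ge\tau$, the limiting gain on the boundary is zero. In these cases neither Theorem 1.1 nor Corollary 3.2 decides dominance in a given dimension.
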